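# Sharp squeezing thresholds in sensing continuous signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mele, Meister, Zhao, Chen and Huang found two tasks, each concerning a pattern of size $T$ in a continuous signal, that take polynomial sensing time at squeezing $z=\omega(\sqrt{\log T})$ and exponential time at $z=o(\sqrt{\log T})$. Their sensor is a single mode with destructive Gaussian measurements. We determine the exponent of the worst-case sensing time, up to a constant factor, at every squeezing. In particular, a hidden parity can be learned in polynomial sensing time if and only if $z^2\ge 4\log T-6\log\log T-O(1)$. With arbitrary measurements and quantum memory, the threshold becomes $z^2\ge 2\log T-2\log\log T-O(1)$. For Gaussian networks with $n$ sensing modes, entanglement, unlimited ancillas and non-destructive measurements, both tasks have threshold $nz^2=(4+o(1))\log T$.

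## I. Introduction

Squeezing is a standard way to lower the noise of a bosonic sensor [2]. For a static signal it improves precision. For signals with many correlated parameters, squeezing and other quantum resources can reduce the cost of learning exponentially [3–6].

Mele et al. [1] proved such a separation in continuous time, where the learner also chooses when to prepare, control and measure the sensor. Their two tasks are learning a parity and testing between two sign distributions. For both, they achieve sensing time $\exp(O(Te^{-z^2/4}))$, up to polynomial factors. Their lower bounds have exponents of order $Te^{-3z^2}$ and $Te^{-25z^2}$, respectively. The critical value of $z^2/\log T$ is thus left between $1/3$ and $4$ for the first task, and between $1/25$ and $4$ for the second. They also leave open the effect of several modes, of non-destructive measurements, and of non-Gaussian measurements such as photon counting. This leads to the following question:

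> *Exactly how much squeezing does efficient sensing require, and which other resources can replace it?*

We show that for a single mode the answer is governed by one number, the probability $\varepsilon$ of misreading one isolated pulse. The exponent of the minimum sensing time is $\Theta(\varepsilon T)$, for Gaussian and for arbitrary measurements (Theorem 1). We then show that in a Gaussian network, entanglement, memory and non-destructive measurements do not move the leading term of the threshold (Theorem 2).

The lower bounds of Ref. [1] cut each experiment into five pieces. This multiplies $z^2$ by five, so it cannot give a sharp threshold. Our proofs never cut an experiment.

## II. Main Results

We use the model of Ref. [1]. A sensing mode evolves under $\hat H(t)=f(t)\hat p$, with
$$f(t)=\sum_{i\ge1}m_i\,\varphi(t-i+1).$$
The known pulse shape $\varphi\ge0$ is continuous, supported on $[0,1]$, and of unit area. A Gaussian state whose covariance matrix has Williamson form $V=SDS^\intercal$ has squeezing $\|S\|_\infty$, and the vacuum has $V=I$. Squeezing at most $z$ implies that every quadrature has variance at least $1/(2z^2)$.

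We consider three classes of protocols with squeezing bounded by $z\ge1$.

1. **Single mode, Gaussian readout.** This is the class of Ref. [1]. In each round the learner prepares a Gaussian state with squeezing at most $z$. The mode evolves for a chosen time under the signal, interleaved with rotations and displacements. A destructive Gaussian measurement ends the round.
2. **Single mode, unrestricted readout.** Each round instead ends by handing the mode to a receiver with unlimited quantum memory. The receiver applies any quantum instrument to the mode and its memory. Only classical outcomes return to the sensor.
3. **Gaussian networks.** Up to $n$ modes at a time feel the signal, through $\hat H(t)=f(t)\sum_{i\le n}\hat p_i$. Any number of ancillas is allowed. At any time the learner may prepare a multimode Gaussian state with squeezing at most $z$, apply passive Gaussian unitaries and displacements to all modes, or perform a Gaussian measurement on some modes while keeping the others.

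The third class includes non-destructive measurements built from squeezing-free Gaussian operations. In every class, all choices and times may be randomized and adaptive. Each protocol uses a bounded number of operations, but this bound enters no estimate.

### A. Hidden patterns in time-varying signals

The coefficients $m_i$ come in independent, identically distributed blocks of length $T$.

**Problem 1 (CV Learning Parity [1]).** Each block is uniform on $\{x\in\{0,1\}^T:x\cdot s\equiv0 \bmod 2\}$ for an unknown $s\in\{0,1\}^T$. Find $s$.

**Problem 2 (CV Hypothesis Testing [1]).** Two known distributions $P,Q$ on $\{0,1\}^T$ agree on every set of at most $T-c$ coordinates and have total variation distance $\Delta>0$. A block has coefficients $(-1)^{x_j}b_j$, where the $b_j$ are independent and uniform on $[1/2,3/2]$. The string $x$ is always drawn from $P$ or always from $Q$. Decide which.

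Let $T^*$ be the infimum of the sensing times that achieve success probability $2/3$. As in Ref. [1], the *admissible* pairs $P,Q$ are those with $c=O(T^{0.99})$ and $\Delta\ge1/\mathrm{poly}(T)$. Put $K_c=\sum_{r<c}\binom Tr$.

For Problems 1 and 2 respectively, our lower bounds take the form
$$T^*\ge T\Big(\tfrac13e^{\gamma T}-1\Big),\qquad T^*\ge T\Big(\frac{e^{\gamma(T-c+1)}}{3K_c}-1\Big),\tag{1}$$
and the upper bounds take the form
$$T^*\le CT^2e^{6\varepsilon T},\qquad T^*\le CT\Delta^{-2}e^{6\varepsilon T}.\tag{2}$$
Throughout, $C$ and $\kappa$ are positive universal constants, and $\asymp$ means equality up to constant factors. Ref. [1] proves (1) for the first class, with $\gamma=e^{-3z^2}/90$ and $\gamma=e^{-25z^2}/30$.

### B. The optimal exponent with a single squeezed mode

Expose a position-squeezed vacuum with squeezing $z$ to one complete pulse whose bit is uniformly random. The *single-pulse error* $\varepsilon$ is the least probability of guessing this bit wrongly. The guess uses position homodyne detection for Gaussian readout, and any measurement for unrestricted readout. With $\bar\Phi$ the standard normal tail, its values are as follows.

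| | Gaussian readout | Unrestricted readout |
|---|---|---|
| Problem 1 | $\bar\Phi(z/\sqrt2)\asymp z^{-1}e^{-z^2/4}$ | $\frac12\big(1-\sqrt{1-e^{-z^2/2}}\big)\asymp e^{-z^2/2}$ |
| Problem 2 | $\int_{1/2}^{3/2}\bar\Phi(\sqrt2zb)\,db\asymp z^{-3}e^{-z^2/4}$ | Helstrom error of the two magnitude-averaged states |

**Theorem 1 (Optimal exponent for a single mode).** *For both problems, both readouts, and all $T$, $z\ge1$ and $c\in[T]$, the bounds (2) hold, and the bounds (1) hold with $\gamma=\kappa\varepsilon$.*

Thus, for large $T$,
$$\log T^*\asymp\log T+\varepsilon T\tag{3}$$
for Problem 1, and for every admissible pair with $c=O(1)$ in Problem 2.

### C. The threshold for Gaussian networks

**Theorem 2 (Gaussian networks).** *Let $z_n=\sqrt n\,z$. For all $T$, $n$, $z\ge1$ and $c\in[T]$, Gaussian networks obey (1) with*
$$\gamma=\kappa z_n^{-3}e^{-z_n^2/4}\ \text{ for Problem 1},\qquad \gamma=\kappa z_n^{-28}e^{-z_n^2/4}\ \text{ for Problem 2}.$$
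*They achieve (2) with $\varepsilon$ equal to the Gaussian single-pulse error at squeezing $z_n$.*

**Corollary 3 (Sharp thresholds).** *For a single mode, polynomial sensing time is possible if and only if*

- *$z^2\ge4\log T-6\log\log T-O(1)$, for Problem 1 with Gaussian readout;*
- *$z^2\ge2\log T-2\log\log T-O(1)$, for Problem 1 with unrestricted readout;*
- *$z^2\ge4\log T-10\log\log T-O(1)$, for the worst admissible pair in Problem 2 with Gaussian readout.*

*For Gaussian networks, both problems take polynomial sensing time when $nz^2\ge4\log T$. If $nz^2=\theta\log T$ with fixed $\theta\in(0,4)$, then*
$$T^*=\exp\big(T^{1-\theta/4+o(1)}\big)$$
*for Problem 1, and for every admissible pair with $c\le T^{1-\theta/4-\Omega(1)}$.*

Both theorems also give $T^*\ge\exp(T^{1-o(1)})$ for Problem 1 and for all admissible pairs when $nz^2=o(\log T)$. The separation of Ref. [1] therefore holds in all three classes.

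#### Proof outline

***Upper bounds.*** As in Ref. [1], the learner reads each pulse separately (Appendix F).

***Single-mode lower bound.*** A hybrid argument reduces (1) to bounding the correlation of one block's data with a parity (Appendix C). We divide the block into stages at the learner's own measurement times. Each stage contains a whole pulse and so loses a factor $1-\varepsilon$. A long experiment loses much more, because two of its pulses must displace the mode by nearly the same vector (Appendix D).

***Network lower bounds.*** A network may store information indefinitely, so there are no stages (Appendix E). For Problem 1, we use reverse hypercontractivity to bound the probability of guessing a whole block. For Problem 2, the random magnitudes make the posterior of the signs an Ising model whose coupling matrix has bounded norm. We decouple a random set of its spins and show that this set contains a misread spin except with exponentially small probability.

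## III. Discussion

Coherent control can improve the constant in the exponent, as Ref. [1] shows at $z=1$. By Theorem 1, on a single mode it can do no more. A better measurement has a larger effect. Undoing the squeezing and counting photons halves the critical $z^2$ for parity learning, a saving of 3 dB.

The two extensions cannot be freely combined. A two-mode squeezed vacuum with any $z>1$ has full Schmidt rank. An unrestricted measurement of one arm can therefore herald any finite superposition of Fock states on the other. Preparations cost no sensing time, so a network with such measurements could approximate arbitrarily high squeezing.

Three questions remain open.

- The factor $K_c$ is inherited from Ref. [1]. Our thresholds for Problem 2 are sharp in the worst case and for every pair with $c=O(1)$. They do not exclude easier pairs when $c$ is a large power of $T$.
- Theorem 2 determines the exponent only up to a power of $z_n$.
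- For Problem 2 with unrestricted readout, Theorem 1 identifies the exponent with an explicit Helstrom error. We only place this error between the orders $z^{-2}e^{-z^2/2}$ and $z^{-3}e^{-z^2/4}$.

# Appendices

Appendix A discusses earlier work and Appendix B collects preliminaries. Appendix C reduces the lower bounds to one block. Appendices D and E prove them for a single mode and for networks. Appendix F gives the protocols and derives the thresholds.

## Appendix A: Relation to previous work

The closest work is Ref. [1], whose Theorems 39 and 49 we strengthen. We know of no other improvement of those bounds. From that paper we take the problems, the pulse-by-pulse protocol, the hybrid argument over blocks and the Walsh expansion. The Gaussian case of Lemma 4 and the Fourier estimate in Lemma 7 also follow it.

Park and Oh [6] recently proved an exponential separation in acquisition time for stationary signals. Their lower bound allows non-Gaussian measurements. It concerns a different task, with destructive readout in fixed time bins, and the resource is a protected idler. Refs. [3–5] count queries to a prescribed channel.

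The gap between homodyne detection and optimal discrimination of two coherent states is well known [7, 8], as is Kennedy's photon-counting receiver [7].

Smoothing a decoder by reverse hypercontractivity is the method of Liu, van Handel and Verdú [9]. We apply it one measurement at a time to handle feedback. Lemma 11 uses the transportation method of Marton and Talagrand [16].

The sampling rule in Lemma 12 adapts the online barrier method [10, 11]. The existence of large weakly coupled submatrices goes back to Bourgain and Tzafriri; see Ref. [12]. We need in addition that the selected set meet any fixed set with exponentially high probability. The decoupling in Lemma 13 is a Hubbard–Stratonovich transformation, as used in Ref. [13].

## Appendix B: Preliminaries

Set $a=\sqrt{2n}\,z\ge\sqrt2$, with $n=1$ for a single mode. We write $\|\cdot\|_1$ for both the trace norm and the $L^1$ norm. Sums over continuous outcomes denote integrals.

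Let $\lambda_x$ be the law of a pulse coefficient given its bit $x$. Define
$$\mu_0=\tfrac12(\lambda_0+\lambda_1),\qquad\mu_1=\tfrac12(\lambda_0-\lambda_1),\qquad\mu_s=\textstyle\bigotimes_j\mu_{s_j}.$$
In both problems $|\mu_1|=\mu_0$.

**Gaussian tails.** For $t\ge0$ we have $\bar\Phi(t)\le\frac12e^{-t^2/2}$ and $\bar\Phi(t)\asymp e^{-t^2/2}/(1+t)$. Hence
$$\bar\Phi(a/2+u/a)\asymp a^{-1}e^{-a^2/8}\qquad(0\le u\le3).\tag{4}$$
All four single-pulse errors satisfy $\varepsilon\le\bar\Phi(a/2)\le\min(1/4,e^{-a^2/8})$.

**Wigner representation [14].** Gaussian preparations, unitaries and measurements, including the conditional states of unmeasured modes, are reproduced by a classical phase-space point. A state with first moment $r$ and covariance matrix $V$ corresponds to a point with law $\mathcal N[r,V/2]$. Unitaries act by their affine symplectic maps. An outcome is a linear function of the measured modes' coordinates plus independent noise.

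**Reverse hypercontractivity [15].** For independent standard normals $\xi,\zeta$, a function $F\ge0$ and $\eta\in(0,1)$,
$$\exp\mathbb E_\xi\log\mathbb E_\zeta F\big(\sqrt{1-\eta}\,\xi+\sqrt\eta\,\zeta\big)\ge\big(\mathbb E F(\xi)^\eta\big)^{1/\eta}.\tag{5}$$
We also use that the geometric mean $F\mapsto\exp\mathbb E\log F$ is concave.

**Transportation inequality [16].** Suppose a real variable $\xi$ has relative entropy $D$ with respect to $\mathcal N[0,1]$. Its monotone transform $\tilde\xi$ with law $\mathcal N[0,1]$ satisfies
$$\mathbb E(\xi-\tilde\xi)^2\le2D.\tag{6}$$

## Appendix C: Simplified access models

### 1. A single mode

For $w\in\mathbb R^2=\mathbb C$, let $\omega(w)$ be the distribution $\mathcal N[w,I_2]$ for Gaussian readout. For unrestricted readout, let it be the coherent state of amplitude $w/2$. Both families have the following properties.

- **Shift.** For each $w_0$, a channel preserving $\|\cdot\|_1$ maps every $\omega(w)$ to $\omega(w+w_0)$.
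- **Splitting.** If $|v|\le r$, one channel maps $\omega(mr)$ to $\omega(mv)\otimes\omega(m\sqrt{r^2-|v|^2})$ for all real $m$. It adjoins $\omega(0)$ and applies an orthogonal map, or a beam splitter and a phase rotation.
- **Overlap.** The squared fidelity of $\omega(w)$ and $\omega(w')$ is $e^{-|w-w'|^2/4}$. Therefore
$$\|\omega(w)-\omega(w')\|_1\le2\sqrt{1-e^{-|w-w'|^2/4}}\le2-e^{-|w-w'|^2/4}.\tag{7}$$

Rescaling the homodyne outcome, or undoing the squeezing, turns the single-pulse experiment into $\omega(ma)$. So
$$\Big\|\int\omega(ma)\,\mu_1(dm)\Big\|_1=1-2\varepsilon.\tag{8}$$

**Lemma 4.** *Every single-mode protocol can be simulated as follows. In each round, the classical record determines indices $l\le r$ and vectors $v_l,\dots,v_r\in\mathbb R^2$, and the receiver gets $\omega(\sum_jm_jv_j)$. The index $l$ equals the previous round's $r$. For each $j$, the sum of $|v_j|^2$ over the rounds of any execution is at most $a^2$.*

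*Proof.* Treat idle periods as rounds whose output is ignored. For a round on $[t,t']$, take $l=\lceil t\rceil$ and $r=\lceil t'\rceil$. The final state has a known covariance matrix $V=(2\nu+1)SS^\intercal$, with $\nu\ge0$ and $\|S^{-1}\|_\infty\le z$. Its first moment is a known vector plus $\sum_jm_ju_j$.

The vector $u_j$ is the integral over the round of the $j$-th pulse shape times a unit vector. Hence the lengths $|u_j|$ sum to at most $1$ over the rounds.

For Gaussian readout, take $v_j=au_j$. Since $V/2\ge a^{-2}I$, a Wigner sample is obtained by rescaling, shifting and adding noise. For unrestricted readout, take $v_j=\sqrt2S^{-1}u_j$. The true state is obtained by applying the Gaussian unitary of $S$ and then a random displacement. In both cases the lengths $|v_j|$ sum to at most $a$. ∎

### 2. Gaussian networks

**Lemma 5.** *Every Gaussian network can be simulated by a random choice among protocols of the following form. A vector*
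$$Y(t)=\xi+\int_0^tf(t')g(t')\,dt'\in\mathbb R^d,\qquad\xi\sim\mathcal N[0,I_d],\quad|g|\le a,$$
*is read at times $t_1\le t_2\le\cdots$, giving $y_i=e_i\cdot Y(t_i)$. The $e_i$ are orthonormal, and $g(t)\perp e_i$ for $t>t_i$. The earlier readings $y_{<i}$ determine $t_i$, $e_i$, and $g$ up to time $t_i$.*

*Proof.* Use the Wigner representation, with separate coordinates for every mode ever prepared. Start from the point $\xi/(\sqrt2z)$. Since $V\ge z^{-2}I$, each preparation amounts to adding an independent Gaussian vector to unused coordinates. Let the learner draw this vector as private randomness. Reveal both coordinates of every measured or discarded mode.

Passive unitaries are orthogonal maps. Let $O(t)$ be their product up to time $t$. Subtract all known shifts, apply $O(t)^{-1}$, and multiply by $\sqrt2z$. This gives $Y(t)$, with $g(t)$ equal to $\sqrt2z\,O(t)^{-1}$ applied to a sum of at most $n$ distinct coordinate vectors.

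Later operations and the signal leave measured coordinates unchanged. This gives both orthogonality claims. ∎

Given the signal and the readings so far, the component of $\xi$ in the unread subspace is standard Gaussian. This follows by induction and rotation invariance.

### 3. Reduction to one block

Fix the pulses before some block and the record obtained from them. The *one-block experiment* is the state $\rho(m)$ that the learner holds at the end of the block, as a function of the block's coefficients $m\in\mathbb R^T$.

In Lemma 4, we stop at the first round that reaches beyond the block. We omit the later pulses from this round and keep its state in memory. Those pulses can be restored afterwards by a shift.

In Lemma 5, we reveal all unread coordinates at the end of the block. After subtracting known shifts, $\rho(m)$ is the law of
$$y_i=A_i\cdot m+\xi_i,\qquad A_i=A_i(y_{<i}),\qquad\textstyle\sum_iA_{ij}^2\le a^2,\tag{9}$$
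with independent standard normals $\xi_i$. Indeed, $A_{ij}=e_i\cdot v_j$, where $v_j$ is the integral of $g$ against the $j$-th pulse shape, and $|v_j|\le a$.

In both models the rest of the protocol is a channel applied to $\rho(m)$. Define the *bias*
$$\beta(s)=\Big\|\int\rho(m)\,\mu_s(dm)\Big\|_1.$$

**Lemma 6.** *Suppose every one-block experiment satisfies $\mathbb E_s\beta(s)\le e^{-\gamma T}$ for uniform $s$ in Problem 1, or $\beta(s)\le e^{-\gamma|s|}$ for all $s$ in Problem 2. Then the corresponding bound (1) holds.*

*Proof.* Suppose a protocol meets $B$ blocks, so its sensing time is at least $T(B-1)$. Compare two block laws $q_0,q_1$ through hybrids that draw the first $\ell$ blocks from $q_0$ and the rest from $q_1$. By data processing and convexity, consecutive hybrids have total variation distance at most an average of $\frac12\|\int\rho\,d(q_1-q_0)\|_1$ over one-block experiments. The law of these experiments does not depend on $q_1$. Success requires distance at least $1/3$ between the extreme hybrids.

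In Problem 1, let $q_0$ be uniform and let $q_1$ correspond to $s\ne0$. Then $q_1-q_0=\mu_s$. The average over nonzero $s$ is at most twice the uniform average, so $1/3\le Be^{-\gamma T}$.

In Problem 2, $q_1-q_0=\sum_sd_s\mu_s$ with $d_s=\sum_x(P(x)-Q(x))(-1)^{s\cdot x}$. Here $|d_s|\le2$, and $d_s=0$ for $|s|\le T-c$. So $1/3\le BK_ce^{-\gamma(T-c+1)}$. ∎

## Appendix D: Lower bound on the minimum sensing time for a single mode

In this appendix, $\mathbb E_s$ averages over uniform $s$ in Problem 1 and sets $s=(1,\dots,1)$ in Problem 2.

### 1. Analysis of a long experiment

**Lemma 7.** *There is a universal $\kappa_1>0$ such that, for $L\ge50$ and $v_1,\dots,v_L\in\mathbb R^2$ of length at most $a$,*
$$\beta_L:=\mathbb E_s\Big\|\int\omega\Big(\sum_jm_jv_j\Big)\mu_s(dm)\Big\|_1\le\exp\big(-\kappa_1e^{-a^2/8}L\big).$$

*Proof.* We prove one bound for moderate $L$ and one for large $L$.

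*Two close vectors.* At most $49$ disjoint disks of radius $a/6$ fit in a disk of radius $7a/6$. So $|v_i-v_j|\le a/3$ for some $i\ne j$. By convexity and the shift property, we may drop all other pulses.

In Problem 1, $s_i\ne s_j$ with probability $1/2$. The atoms $(1,0)$ and $(0,1)$ then have opposite signs and mass $1/4$ each. Their displacements differ by at most $a/2$.

In Problem 2, translation by $(-1.1,0.9)$ maps $[0.5,0.6]^2$ onto $[-0.6,-0.5]\times[1.4,1.5]$. These squares have opposite signs and mass $1/400$ each. The displacement changes by $|{-0.2}v_i+0.9(v_j-v_i)|\le a/2$.

Pairing the opposite masses and using (7) gives, in both cases,
$$\beta_L\le1-e^{-a^2/16}/400.\tag{10}$$

*A Fourier estimate.* Let $\nu$ be the image of $\mu_s$ under $m\mapsto\sum_jm_jv_j$. It has norm at most $1$ and is supported in the disk of radius $R=3aL/2$. Put $X=\int\omega\,d\nu$ and
$$\vartheta^2=\iint e^{-|w-w'|^2/4}\,\nu(dw)\,\nu(dw')=\mathbb E_{g\sim\mathcal N[0,I/2]}\prod_j|\hat\mu_{s_j}(g\cdot v_j)|^2.$$
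In Problem 1, $\frac12(|\hat\mu_0|^2+|\hat\mu_1|^2)=\frac12$. In Problem 2, $|\hat\mu_1(t)|=|\sin t|\cdot|\sin(t/2)/(t/2)|$. The first factor is below $0.95$ for $|t|\le1.2$, and the second is below $0.95$ otherwise. Hence $\mathbb E_s\vartheta^2\le0.95^{2L}$.

We claim that $\|X\|_1\le2\sqrt{R\vartheta}$. For Gaussian readout, $\|X\|_2=\vartheta/\sqrt{4\pi}$. Cauchy–Schwarz inside a disk of radius $r$, and Markov's inequality outside it, give $\|X\|_1\le r\vartheta/2+2R/r$. Take $r=2\sqrt{R/\vartheta}$.

For coherent states, $\|X\|_2=\vartheta$. Let $\Pi$ project onto photon numbers below $k$. The mean photon numbers are at most $R^2/4$, so
$$\|X\|_1\le\|\Pi X\|_1+\|(1-\Pi)X\|_1\le\sqrt k\,\vartheta+R/(2\sqrt k).$$
Take $k=\lceil R/\vartheta\rceil$. This proves the claim.

Jensen's inequality now gives $\beta_L\le\sqrt{6aL}\;0.95^{L/2}$. This is at most $e^{-L/100}$ for $L\ge C\log(2a)$. For smaller $L$ we have $e^{-a^2/8}L=O(e^{-a^2/16})$, and (10) suffices. ∎

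### 2. Analysis of a block

**Lemma 8.** *A one-block experiment with $N$ pulses satisfies $\mathbb E_s\beta(s)\le e^{-\gamma N}$, where $\gamma=\varepsilon\min(\kappa_1/2,1/104)$.*

*Proof.* Add dummy pulses $m_0=m_{N+1}=0$, so that the first round has $l=0$ and the last has $r=N+1$.

Consider all protocols as in Lemma 4 that start at index $k$ and end at $N+1$. Allow any initial receiver state and any fixed value of $m_k$. Let $W_k$ be the supremum, over these protocols, of
$$\mathbb E_s\Big\|\int\rho(m)\prod_{j=k+1}^N\mu_{s_j}(dm_j)\Big\|_1.$$
By the Jordan decomposition, starting from a Hermitian operator $X$ gives at most $W_k\|X\|_1$. An initial instrument does not affect this bound.

We prove $W_k\le e^{-\gamma(N-k)}$ by backward induction. The cases $k=N$ and $k=N+1$ are trivial.

Let $k<N$. Call the first round with $r\ge k+2$ the *closing round*. Let $h$ be the record just before it. The receiver's subnormalized state $\rho_h(m_{k+1})$ at that moment depends on no later pulse. The record determines $r=k+2+L$, with $L\ge0$, and the vectors of the closing round.

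Later rounds involve only pulses $j\ge r$. We may therefore integrate out the earlier pulses:
$$X_h(m_r)=\int\rho_h(m_{k+1})\otimes\omega\Big(\sum_jm_jv_j\Big)\prod_{j=k+1}^{r-1}\mu_{s_j}(dm_j).$$
By the shift property, $x_h=\mathbb E_s\|X_h(m_r)\|_1$ does not depend on $m_r$. The bits $s_j$ with $j>r$ are independent of those entering $X_h$. By induction, the protocol's value is at most
$$\sum_hx_hW_{r}\le e^{-\gamma(N-k)}\sum_hx_he^{\gamma(L+2)},\tag{11}$$
where $r$ and $L$ depend on $h$.

We bound $x_h$ in two ways. First let $p_h=\int\operatorname{Tr}\rho_h\,d\mu_0$, so that $\sum_hp_h=1$. Conditioning on $m_{k+1}$ gives $x_h\le p_h\beta_L$. Since $2\gamma\le\kappa_1e^{-a^2/8}$, Lemma 7 and the trivial bound $\beta_L\le1$ give
$$x_he^{2\gamma L}\le e^{100\gamma}p_h.\tag{12}$$

Second, condition on the pulses $k+2,\dots,r$. By the shift property we may set them to zero. Repeated splitting then produces everything up to and including the closing round from one copy of $\omega(m_{k+1}a)$. By (8) and data processing, the sum of norms over $h$ is at most $1-2\varepsilon$ when $s_{k+1}=1$, and at most $1$ otherwise. Thus
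$$\sum_hx_h\le1-\varepsilon.\tag{13}$$

Combining (12), (13) and Cauchy–Schwarz,
$$\sum_hx_he^{\gamma(L+2)}\le e^{52\gamma}\sum_h\sqrt{x_hp_h}\le e^{52\gamma-\varepsilon/2}\le1.$$
With (11), this completes the induction. ∎

For Problem 1, take $N=T$. For Problem 2 and a general $s$, condition on the pulses with $s_j=0$. They become known shifts, and deleting them leaves an experiment of the same form with $N=|s|$ pulses. Lemma 6 now gives the lower bounds of Theorem 1.

## Appendix E: Lower bound on the minimum sensing time for Gaussian networks

### 1. The CV Learning Parity problem

Set $\eta=a^{-2}\le1/2$, and let the bits of the block be uniform. Given a record $h$ and the bits $x$ of the pulses begun so far, the unread part of $Y$ is Gaussian with identity covariance. Call its mean $M_h(x)$.

An *estimator* assigns a distribution $q_h(\cdot\mid u)$ on strings to each record $h$ and each point $u$ of the unread subspace. Its *score* is
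$$F(x,h)=\exp\mathbb E_\xi\log q_h\big(x\mid M_h(x)+\sqrt{1-\eta}\,\xi\big),$$
where $\xi$ is standard Gaussian on that subspace. The slightly reduced noise lets us undo readings.

**Lemma 9.** *Let $x\mapsto(M_1(x),M'(x))\in\mathbb R\times\mathbb R^{d'}$ be any mean map on a finite set. Suppose the first coordinate is read, giving $y\sim\mathcal N[M_1(x),1]$, after which an estimator has score $F(x,y)$. Then some estimator before the reading has a score satisfying $F(x)^\eta\ge\mathbb E_yF(x,y)^\eta$ for every $x$.*

*Proof.* Define $q(x\mid u_1,u')=\mathbb E_\zeta\,q_{u_1+\sqrt\eta\zeta}(x\mid u')$, with $\zeta$ standard normal. By concavity of the geometric mean over the noise in $u'$, its score is at least
$$\exp\mathbb E_{\xi_1}\log\mathbb E_\zeta F\big(x,\,M_1(x)+\sqrt{1-\eta}\,\xi_1+\sqrt\eta\,\zeta\big).$$
Now apply (5). ∎

**Lemma 10.** *The probability $p_{\rm guess}$ of guessing all $T$ bits from a one-block experiment is at most $(1-\varepsilon')^{\eta T/2}$, where $\varepsilon'=\bar\Phi\big(\frac a2+\frac1{2a}\big)$.*

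*Proof.* Let $\Psi_k$ be the supremum of $\mathbb E F^{\eta/2}$ over estimators of the first $k$ bits at time $k$. Then $\Psi_0=1$. At time $T$ everything has been read, so a deterministic estimator scores $1$ when right and $0$ when wrong. Hence $p_{\rm guess}\le\Psi_T$. It suffices to show that $\Psi_k\le(1-\varepsilon')^{\eta/2}\Psi_{k-1}$.

Write $x$ for the first $k-1$ bits and $b$ for the $k$-th. Let $h$ and $h'$ be the records at times $k-1$ and $k$. Factor an estimator at time $k$ as
$$q_{h'}(x,b\mid u)=q'_{h'}(b\mid u)\,q''_{h',b}(x\mid u).$$
Its score factors accordingly as $F=F'F''$.

*The new bit.* Fix $x$ and $h$. By Jensen's inequality, $\mathbb E[F'\mid x,h]$ is at most the probability that $q'$ guesses $b$ from $h'$ and $u=M_{h'}(x,b)+\sqrt{1-\eta}\,\xi$.

After known shifts and a rescaling of $u$, these data are adaptively chosen multiples of $b$ in standard Gaussian noise. The squared coefficients sum to at most $|v_k|^2/(1-\eta)\le(a+1/a)^2$. By splitting, the data can be generated from one sample of $\mathcal N[b(a+1/a),1]$. The guess therefore fails with probability at least $\varepsilon'$. A second use of Jensen's inequality gives
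$$\mathbb E[(F')^\eta\mid x,h]\le(1-\varepsilon')^\eta.\tag{14}$$

*The old bits.* Fix $h$ and $b$, and go backwards through pulse $k$. Between readings, the mean moves by a vector that does not depend on $x$. Translating the estimator undoes this move and preserves its score. Lemma 9 undoes each reading. We obtain an estimator of $x$ at time $k-1$ whose score $F_b$ satisfies
$$F_b(x,h)^\eta\ge\mathbb E[(F'')^\eta\mid x,h,b]\qquad\text{for every }x.$$

Average the two estimators obtained for $b=0$ and $b=1$. By concavity, the average has score $\bar F\ge(F_0+F_1)/2$. The bit $b$ is uniform given $(x,h)$, so
$$\bar F(x,h)^\eta\ge\mathbb E[(F'')^\eta\mid x,h].\tag{15}$$

By (14), (15) and Cauchy–Schwarz,
$$\mathbb E[F^{\eta/2}\mid x,h]\le(1-\varepsilon')^{\eta/2}\bar F(x,h)^{\eta/2}.$$
Taking expectations finishes the proof. ∎

Let $\pi_y$ be the posterior of the block given all readings. Then $\beta(s)=\mathbb E_y|\sum_x\pi_y(x)(-1)^{s\cdot x}|$. Cauchy–Schwarz and Parseval's identity give
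$$\mathbb E_s\beta(s)\le\Big(\mathbb E_y\sum_x\pi_y(x)^2\Big)^{1/2}\le p_{\rm guess}^{1/2}\le e^{-\eta\varepsilon'T/4}.$$
By (4), $\eta\varepsilon'\asymp a^{-3}e^{-a^2/8}$. Lemma 6 gives the first lower bound of Theorem 2.

### 2. The CV Hypothesis Testing problem

Here we use only the form (9). The first lemma shows that adaptivity cannot prevent many coordinates from receiving large noise.

**Lemma 11.** *Let $\xi_1,\dots,\xi_d$ be independent standard normals, and let $A_i\in\mathbb R^N$ be functions of $\xi_{<i}$. Suppose that $G=\sum_iA_iA_i^\intercal$ always satisfies $G\le\Lambda I$ and $G_{jj}=\alpha^2$ for all $j$. Put $Z=\sum_i\xi_iA_i$ and $R=\#\{j:Z_j\le-t\}$. Then*
$$\mathbb Ee^{-uR}\le\exp\big(-uN\,\bar\Phi((t+1)/\alpha)\big)\qquad\text{for }0\le u\le1/(2\Lambda).$$

*Proof.* Tilt the law of $\xi$ by $e^{-uR}$. Write $\tilde{\mathbb E}$ for the tilted expectation and $D$ for the relative entropy of the tilted law. Then $-\log\mathbb Ee^{-uR}=u\tilde{\mathbb E}R+D$.

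Under the tilted law, transform $\xi_i$ monotonically into a variable $\tilde\xi_i$ that is standard normal given $\xi_{<i}$. By (6) and the chain rule, $\tilde{\mathbb E}|\xi-\tilde\xi|^2\le2D$.

Put $\tilde Z=\sum_i\tilde\xi_iA_i$. Each $\tilde Z_j$ is a sum of conditionally Gaussian centered increments with deterministic total variance $\alpha^2$. The exponential martingale shows that it has law $\mathcal N[0,\alpha^2]$.

Moreover, $|Z-\tilde Z|^2\le\Lambda|\xi-\tilde\xi|^2$. On average, therefore, at most $2\Lambda D$ indices have $|Z_j-\tilde Z_j|>1$. Hence $\tilde{\mathbb E}R\ge N\bar\Phi((t+1)/\alpha)-2\Lambda D$. The claim follows because $2u\Lambda\le1$. ∎

The second lemma selects weakly coupled coordinates without knowing which of them are noisy.

**Lemma 12.** *Let $G$ be an $N\times N$ matrix with $0\le G\le\Lambda I$, $\Lambda\ge1$, and $G_{jj}=\alpha^2$ for all $j$. There is a random set $S\subseteq[N]$ such that $G_{SS}\le(\alpha^2+1)I$ always, and for every fixed $J\subseteq[N]$,*
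$$\mathbb E\,(9\Lambda)^{-|S\cap J|}\le e^{-|J|/(18\Lambda^2)}.$$

*Proof.* Write $G_{ij}=w_i\cdot w_j$, so that $\sum_jw_jw_j^\intercal\le\Lambda I$. Put $\delta=1/(2\Lambda)$ and $\Sigma_0=(\alpha^2+\frac12)I$. For $j=1,\dots,N$, let $q=w_j^\intercal\Sigma_{j-1}^{-1}w_j$ and proceed as follows.

- With probability $\frac{\delta}{1+\delta}\max(1-q,0)$, put $j$ in $S$ and set $\Sigma_j=\Sigma_{j-1}-w_jw_j^\intercal$.
- With the remaining probability $\frac{1+\delta\min(q,1)}{1+\delta}$, set $\Sigma_j=\Sigma_{j-1}+\delta w_jw_j^\intercal$.

An index is selected only if $q<1$, so every $\Sigma_j$ is positive definite. Hence
$$\sum_{j\in S}w_jw_j^\intercal\le\Sigma_0+\delta\Lambda I=(\alpha^2+1)I,$$
which is equivalent to the first claim.

For the second, define
$$B_j=\delta\sum_{i\in J,\,i>j}w_iw_i^\intercal,\qquad U_j=\frac{\det(\Sigma_j+B_j)}{\det\Sigma_j}.$$
We use the matrix determinant lemma, with expectations conditioned on the first $j-1$ steps.

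Suppose $j\notin J$, and put $q'=w_j^\intercal(\Sigma_{j-1}+B_j)^{-1}w_j\le q$. If $q<1$, then
$$\frac{\mathbb EU_j}{U_{j-1}}=\frac{\delta(1-q')+(1+\delta q')}{1+\delta}=1.$$
If $q\ge1$, the ratio is $(1+\delta q')/(1+\delta q)\le1$.

Suppose $j\in J$. If $j$ is not selected, the numerator is unchanged and $U_j=U_{j-1}/(1+\delta q)$. If $j$ is selected, the numerator decreases and $U_j\le U_{j-1}/(1-q)$. Thus
$$\mathbb E\big[(9\Lambda)^{-\mathbf 1\{j\in S\}}U_j\big]\le\frac{1+\delta/(9\Lambda)}{1+\delta}\,U_{j-1}.$$

Finally, $U_N=1$. Hadamard's inequality and $2\alpha^2+1\le3\Lambda$ give
$$U_0=\det\Big(I+\frac{\delta\,G_{JJ}}{\alpha^2+1/2}\Big)\le\Big(1+\delta-\frac{\delta}{3\Lambda}\Big)^{|J|}.$$
Multiplying these bounds and using $\delta\le1/2$,
$$\mathbb E\,(9\Lambda)^{-|S\cap J|}\le\Big[\Big(1+\frac\delta{9\Lambda}\Big)\Big(1-\frac{2\delta}{9\Lambda}\Big)\Big]^{|J|}\le e^{-\delta|J|/(9\Lambda)}.\qquad∎$$

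We first apply these lemmas to Gaussian magnitudes. For a parameter $\tau\in(0,1)$, set
$$b_0=\tfrac12+a^{-2}\le1,\qquad\alpha=ab_0,\qquad\Lambda=\tau^{-2}+\alpha^2+1,$$
and let $\nu=\frac12(\mathcal N[b_0,\tau^2]-\mathcal N[-b_0,\tau^2])$.

**Lemma 13.** *Every experiment (9) with $N$ pulses satisfies $\|\int\rho\,d\nu^{\otimes N}\|_1\le e^{-\gamma_0N}$, where*
$$\gamma_0=\frac{\bar\Phi(2)\,\bar\Phi(\alpha+1/\alpha)}{36\Lambda^3\log(9\Lambda)}.$$

*Proof.* Write $m=b_0\sigma+\tau\zeta$, with $\sigma$ uniform on $\{\pm1\}^N$ and $\zeta$ standard Gaussian. The norm in question equals $\mathbb E\,|\mathbb E[\prod_j\sigma_j\mid y]|$. Revealing more information can only increase it.

*Step 1: integrate out the magnitudes.* Let $A=A(y)$ have rows $A_i$. Given $\sigma$, the density of the readings at $y$ is that of $\mathcal N[b_0A\sigma,\,I+\tau^2AA^\intercal]$, evaluated at $y$.

Let $I+\tau^2AA^\intercal=\Gamma\Gamma^\intercal$ be the Cholesky factorization. The first $i$ rows of $A$, $\Gamma$ and $\Gamma^{-1}$ depend only on $y_{<i}$. The density therefore factors into conditional densities, under which the $i$-th coordinate of $\xi'=\Gamma^{-1}(y-b_0A\sigma)$ is standard normal given $y_{<i}$.

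So the data are equivalent to $y'=\Gamma^{-1}y=A'\sigma+\xi'$, where $A'=b_0\Gamma^{-1}A$ and row $A'_i$ depends only on the earlier data. The matrix
$$G=A'^\intercal A'=b_0^2A^\intercal(I+\tau^2AA^\intercal)^{-1}A$$
satisfies $G\le\tau^{-2}I$ and $G_{jj}\le\alpha^2$. Append one further Gaussian observation of each $\sigma_j$ to make $G_{jj}=\alpha^2$. Then still $G\le\Lambda I$.

Put $Z=A'^\intercal\xi'$ and $J=\{j:\sigma_jZ_j\le-\alpha^2\}$. Conditionally on $\sigma$, apply Lemma 11 to the rows of $A'\operatorname{diag}(\sigma)$. This gives
$$\mathbb Ee^{-u|J|}\le e^{-uN\bar\Phi(\alpha+1/\alpha)}\qquad(0\le u\le1/(2\Lambda)).\tag{16}$$

*Step 2: decouple.* Sample $S$ from $G$ by Lemma 12, using fresh randomness. Given the data, $S$ is independent of $\sigma$, and hence of $J$.

The matrix $E=(\alpha^2+1)I-G_{SS}$ has unit diagonal and satisfies $0\le E\le\Lambda I$. Reveal $S$, the signs outside $S$, and $y''=E^{1/2}\sigma_S+\xi''$, with fresh standard Gaussian noise $\xi''$.

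The quadratic term of the log-posterior of $\sigma_S$ is now $-\frac12\sigma_S^\intercal(G_{SS}+E)\sigma_S$, which is constant. The posterior is therefore a product measure proportional to $e^{H\cdot\sigma_S}$, where
$$H=(A'^\intercal y')_S-G_{SS^c}\sigma_{S^c}+E^{1/2}y''=(\alpha^2+1)\sigma_S+Z_S+Z'',\qquad Z''=E^{1/2}\xi''.$$
The posterior mean of the parity has absolute value $\prod_{j\in S}|\tanh H_j|$. Each factor is at most the posterior probability that $\sigma_jH_j>0$. Hence
$$\Big\|\int\rho\,d\nu^{\otimes N}\Big\|_1\le\Pr[\sigma_jH_j>0\text{ for all }j\in S].\tag{17}$$

*Step 3: find a misread sign.* For $j\in S\cap J$ we have $\sigma_jH_j\le1+\sigma_jZ''_j$. The event in (17) thus requires $\sigma_jZ''_j>-1$ for all such $j$.

Condition on $(\sigma,y',S)$ and apply Lemma 11 to these coordinates, with unit variance and $t=1$. The conditional probability of the event is at most $e^{-u_1|S\cap J|}$, where $u_1=\bar\Phi(2)/(2\Lambda)$.

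Since $u_1\le\log(9\Lambda)$, Lemma 12 and Jensen's inequality bound the average over $S$ by $e^{-u_2|J|}$, where $u_2=u_1/(18\Lambda^2\log(9\Lambda))$. Now apply (16) with $u=u_2$. ∎

It remains to return to uniform magnitudes. Take $\tau=1/(C_0a^3)$ with $C_0\ge1$. Then $\Lambda\le2C_0^2a^6$ and $\alpha+1/\alpha\le a/2+3/a$. By (4),
$$1\ge\gamma_0\ge\kappa\,C_0^{-8}a^{-25}e^{-a^2/8}.$$
The mass $p$ of $\mathcal N[b_0,\tau^2]$ outside $[1/2,3/2]$ is at most $2\bar\Phi(C_0a)\le e^{-C_0^2a^2/2}$. Fix a universal $C_0$ so large that $p\le\gamma_0/8$ for all $a\ge\sqrt2$.

The measure $\tau\mathcal N[b_0,\tau^2]$ has density at most $1$. Therefore
$$\mu_1=\tau\nu+\nu',\qquad\|\nu'\|_1\le1-\tau+2\tau p.$$
Expand each factor $\mu_1$ of $\mu_s$ in this way. In each term, condition on the coordinates that do not carry $\nu$. They become known shifts, so Lemma 13 applies to the remaining coordinates. Summing the terms gives
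$$\beta(s)\le\big(\tau e^{-\gamma_0}+1-\tau+2\tau p\big)^{|s|}\le e^{-\tau\gamma_0|s|/4}.$$
Since $\tau\gamma_0\ge\kappa a^{-28}e^{-a^2/8}$, Lemma 6 gives the second lower bound of Theorem 2.

## Appendix F: Protocols and thresholds

### 1. Single-pulse errors

The homodyne outcome has law $\mathcal N[m,1/(2z^2)]$. The likelihood-ratio test thresholds it at $1/2$ in Problem 1 and at $0$ in Problem 2. This gives the Gaussian column of the table. The integral for Problem 2 is dominated by $b-\frac12=O(z^{-2})$, which gives its order.

Squeezed states whose displacements differ by $d$ have squared overlap $e^{-d^2z^2/2}$. Helstrom's formula [7] then gives the unrestricted entry for Problem 1. In Problem 2, revealing the magnitude gives $\varepsilon\ge\frac14\mathbb E_be^{-2b^2z^2}\asymp z^{-2}e^{-z^2/2}$.

### 2. Pulse-by-pulse readout

We follow Theorems 50 and 58 of Ref. [1]. Read each pulse with a fresh squeezed state and the optimal allowed measurement. In a network, use $n$ such states and average their homodyne outcomes, which replaces $z$ by $z_n$.

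A phase-space reflection exchanges the two single-pulse states. Choosing at random between the measurement and its mirror image makes the error equal to $\varepsilon$ for both bit values. Each block then yields a string $\tilde x$ with independent bit flips of probability $\varepsilon\le1/4$. In this range $(1-2\varepsilon)^T\ge e^{-3\varepsilon T}$.

In Problem 1, for nonzero $r$, the mean of $(-1)^{r\cdot\tilde x}$ is $(1-2\varepsilon)^{|s|}$ if $r=s$ and zero otherwise. By Hoeffding's inequality and a union bound, $O(Te^{6\varepsilon T})$ blocks estimate all these means within $e^{-3\varepsilon T}/3$ with probability $2/3$. The estimates identify $s$.

In Problem 2, the inverse of the noise channel has $\ell_1\to\ell_1$ norm $(1-2\varepsilon)^{-T}$. The two laws of $\tilde x$ are thus at distance at least $\Delta e^{-3\varepsilon T}$, and $O(\Delta^{-2}e^{6\varepsilon T})$ blocks distinguish them. This proves (2) and completes the proofs of Theorems 1 and 2. ∎

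In Problem 1, undoing the squeezing and testing for the vacuum has symmetrized error $\frac12e^{-z^2/2}$. This is at most twice the Helstrom error, so photon counting attains the unrestricted threshold.

### 3. Proof of Eq. (3) and Corollary 3

In Problem 2, the hypotheses agree on the first $T-c$ pulses, so $T^*\ge T-c$. In Problem 1, comparing $s=0$ with $s=(1,\dots,1)$ gives $T^*\ge T-1$. For $c=O(1)$ we have $K_c=\mathrm{poly}(T)$. Together with Theorem 1, these facts give (3).

Hence the sensing time is polynomial exactly when $\varepsilon=O(T^{-1}\log T)$. In Problem 2 this condition suffices for all admissible pairs, by (2). It is necessary for the pair consisting of the uniform distribution and the uniform distribution on even-weight strings, which has $c=1$.

For fixed $k$, the condition $z^{-k}e^{-z^2/4}=O(T^{-1}\log T)$ is equivalent to
$$z^2\ge4\log T-(4+2k)\log\log T-O(1).$$
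The cases $k=1$ and $k=3$ give the two Gaussian thresholds. Solving $e^{-z^2/2}=O(T^{-1}\log T)$ gives the unrestricted one.

For networks, $nz^2\ge4\log T$ gives $\varepsilon T\le1$, so (2) is polynomial. If $nz^2=\theta\log T$ with $0<\theta<4$, then both $\gamma T$ and $\varepsilon T$ in Theorem 2 equal $T^{1-\theta/4+o(1)}$. Under the stated condition on $c$, the term $\log K_c\le c\log(T+1)$ is negligible. ∎
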